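# Optimal Aggregation of Classifiers and the Logarithmic Cost of Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical risk minimization over the symmetric convex hull of $N$ bounded classifiers, with a Lipschitz and strongly convex loss and $n$ training examples. We show that, for every distribution and with high probability, a minimizer with $d$ nonzero coefficients has excess risk at most of order
$$\frac{d\log N}{n\,\log\big(e+d/\log(n\wedge N)\big)}.$$
In particular, no logarithm remains when $N$ is polynomial in $d$. The bound extends to approximately sparse and approximate minimizers, and it gives bounds on the error of the aggregation coefficients. For the exponential loss, $d\ge3$ and $n\ge Cd^3\log N$, we prove a lower bound of order $d\log N/(n\log d)$. In this range the two bounds match whenever $d\ge\log^2(n\wedge N)$.

## 1 Introduction

We are interested in what the sparsity of an aggregate classifier reveals about its risk. The aggregate is obtained by minimizing a convex empirical risk over the convex hull of $N$ base classifiers. Koltchinskii, Martínez-Ramón and Posse [1] stated that if the minimizer is approximately $d$-sparse, then its excess risk is at most of order $d\log(Nn/d)/n$. They also bounded the error of its coefficients, which form their "boosting map" of the brain.

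The logarithm in this bound is the price of a union bound over supports. It looks unavoidable, since $d\log(eN/d)/n$ is the minimax rate of sparse aggregation (see [4]). However, $d$ here is the sparsity of the *output* of a convex program, and the minimax lower bound does not apply to it. For a Lipschitz and strongly convex loss, we show that the bound of [1] can be divided by $\log(e+d/\log(n\wedge N))$, with no additional assumption. We also show that, for the exponential loss and a large enough sample, no more than a factor $\log d$ can be gained.

Later work went in other directions. The rate of convex aggregation [2] is attained by empirical risk minimization for the quadratic loss [3], but it does not adapt to sparsity. The bounds of [5] depend on the sparsity of the weights, but concern margins and classification error. Koltchinskii [6, 7] studied penalized procedures. In [7], for a sufficiently large entropy penalty, the squared distance between the empirical and the true penalized solutions is bounded by $C(d+\log N)/n$, where $d$ is the approximate sparsity of the true one.

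The results closest in spirit to ours concern least squares with fixed design and Gaussian noise. There, Stein's formula identifies the expected amount of overfitting with the expected dimension of the face containing the solution, and $N$ plays no role (see [8, 9]). Our lower bound shows that a bound free of $N$ is impossible in classification.

Our proof replaces Stein's formula by a change of measure on the discrete cube. It also uses symmetrization, Maurey's approximation method [10], its uniform version from the theory of margins [11], and the ball growing argument from graph decomposition [12]. We do not use the theorem of [1], whose proof was deferred there.

## 2 Optimal aggregation and sparsity

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent with common distribution $P$ on $S\times\{-1,1\}$, and let $P_n$ be their empirical measure. Fix measurable functions $h_1,\dots,h_N:S\to[-1,1]$. Throughout, $n,N\ge3$. Put
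$$\mathcal F:=\Big\{\sum_{j=1}^N\lambda_jh_j:\ \sum_{j=1}^N|\lambda_j|\le1\Big\}.$$
An element of $\mathcal F$ always comes with a specified vector of coefficients. As in [1], the loss satisfies, for some $L,\Lambda>0$ and all $u,v\in[-1,1]$,
$$|\ell(u)-\ell(v)|\le L|u-v|,\qquad \frac{\ell(u)+\ell(v)}2-\ell\Big(\frac{u+v}2\Big)\ge\Lambda|u-v|^2.\tag{1}$$
Write $(\ell\bullet f)(x,y):=\ell(yf(x))$. Let $f_0=\sum\lambda^0_jh_j$ and $\hat f=\sum\hat\lambda_jh_j$ be any minimizers over $\mathcal F$ of $P(\ell\bullet f)$ and $P_n(\ell\bullet f)$, respectively. The excess risk and the optimization error of $f$ are
$$\mathcal E_\ell(f):=P(\ell\bullet f)-P(\ell\bullet f_0),\qquad \hat{\mathcal E}_\ell(f):=P_n(\ell\bullet f)-P_n(\ell\bullet\hat f).$$

We keep the measures of sparsity and of linear independence used in [1]:
$$\Delta(f;d):=\min_{\mathrm{card}(J)=d}\sum_{j\notin J}|\lambda_j|,\qquad \beta_n(d):=\frac{d\log(Nn/d)}n,$$
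$$d_n(f):=\min\{1\le d\le N:\ \Delta(f;d)\le\sqrt{\beta_n(d)}\},$$
$$\gamma(d)^{-1}:=\inf\Big\{\Big\|\sum_{j\in J}\alpha_jh_j\Big\|_{L_2(P)}:\ \mathrm{card}(J)=d\wedge N,\ \sum_{j\in J}|\alpha_j|=1\Big\}.$$
With $\hat d:=d_n(\hat f)$ and $d_0:=d_n(f_0)$, the theorem of [1] asserts that each of the bounds
$$\mathcal E_\ell(\hat f)\le K\frac{L^2}\Lambda\Big(\beta_n(\hat d)\wedge\sqrt{\frac{\log N}n}+\frac tn\Big),\qquad \|\hat\lambda-\lambda^0\|_1\le K\frac L\Lambda\gamma(\hat d+d_0)\sqrt{\beta_n(\hat d+d_0)+\frac tn}\tag{2}$$
holds with probability at least $1-e^{-t}$.

Our bounds are expressed through
$$\omega:=\log(n\wedge N),\qquad \varphi(d):=\log\Big(e+\frac d\omega\Big),\qquad \psi_n(d):=\frac{d\log N}{n\,\varphi(d)}.$$

**Theorem 1** *Assume (1). There is an absolute constant $K$ such that, for every $t>0$, with probability at least $1-e^{-t}$, for all $f\in\mathcal F$ and all $1\le d\le N$,*
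$$\mathcal E_\ell(f)\le K\frac{L^2}\Lambda\Big(\psi_n(d)+d^{1/4}\Delta(f;d)\sqrt{\frac{\log N}n}+\frac tn\Big)+Kd^{1/4}\hat{\mathcal E}_\ell(f),\tag{3}$$
$$\mathcal E_\ell(f)\le K\frac{L^2}\Lambda\Big(\sqrt{\frac{\log N}n}+\frac tn\Big)+K\hat{\mathcal E}_\ell(f).\tag{4}$$

Inequality (4) is standard, and the new assertion is (3). The term $\hat{\mathcal E}_\ell(f)$ allows one to apply it to an algorithm stopped before convergence. For exact minimizers we obtain the following.

**Corollary 1** *On the event of Theorem 1, with another absolute constant $K$,*
$$\mathcal E_\ell(\hat f)\le K\frac{L^2}\Lambda\Big(\frac{\beta_n(\hat d)}{\varphi(\hat d)}\wedge\sqrt{\frac{\log N}n}+\frac tn\Big),\tag{5}$$
$$\|\hat\lambda-\lambda^0\|_1\le K\frac L\Lambda\gamma(2\hat d+2d_0)\sqrt{\frac{\beta_n(\hat d)}{\varphi(\hat d)}+\frac tn}.\tag{6}$$
*If $\hat\lambda$ and $\lambda^0$ have at most $d$ and $d'$ nonzero entries, where $1\le d\le N$, then*
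$$\mathcal E_\ell(\hat f)\le K\frac{L^2}\Lambda\Big(\psi_n(d)+\frac tn\Big),\qquad \|\hat\lambda-\lambda^0\|_1\le K\frac L\Lambda\gamma(d+d')\sqrt{\psi_n(d)+\frac tn}.\tag{7}$$

Bound (5) gains the factor $\varphi(\hat d)$ over (2). Bound (6) gains its square root and removes $d_0$ from under the root, at the price of doubling the argument of $\gamma$. For exactly sparse vectors, (7) avoids this price.

If $N\le d^A$, then $\psi_n(d)\le C_Ad/n$. Using this for $N\le d^2$, and $\log N\le2\log(N/d)$ otherwise, we see that $\psi_n(d)\le Cd\log(eN/d)/n$ always. The next result shows that $N$ cannot be removed from the bound in general.

**Theorem 2** *Let $\ell(u)=e^{-u}$. There are absolute constants $C,c>0$ with the following property. For all $3\le d\le N$ and $n\ge Cd^3\log N$, there exist $P$ and $h_1,\dots,h_N$ such that, with probability at least $1/2$, the minimizing vector $\hat\lambda$ is unique, has at most $d$ nonzero entries, and*
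$$\mathcal E_\ell(\hat f)\ge c\,\frac{d\log N}{n\log d}.$$

For $d\ge\omega^2$ we have $\varphi(d)\ge\frac12\log d$. In the range of Theorem 2, the excess risk bound in (7) is then of the exact order. For $3\le d<\omega^2$, the two bounds differ by at most a factor of order $\log\log(n\wedge N)$.

## 3 Proofs of the upper bounds

Below, $C$ and $c$ are positive absolute constants that may change from line to line, $|\cdot|$ is the Euclidean norm, and $\sigma$ is uniform on $\{-1,1\}^n$ unless stated otherwise. We use the following standard facts (see [13], in particular Theorem 6.10, and [14, Theorem 4.12]).

- *Hoeffding:* $\mathbb P\{\langle\sigma,x\rangle>s|x|\}\le e^{-s^2/2}$.
- *Bernstein:* a sum of independent centered variables, bounded by $M$ and of total variance at most $v$, exceeds $\sqrt{2vs}+2Ms/3$ in absolute value with probability at most $2e^{-s}$.
- *Concentration:* if $|x|\le r$ on $T$, then $\sup_{x\in T}|\langle\sigma,x\rangle|$ exceeds its mean by more than $s$ with probability at most $e^{-s^2/(8r^2)}$.
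- *Contraction:* if the $\phi_i$ are 1-Lipschitz and vanish at $0$, then $\mathbb E\sup_T|\sum\sigma_i\phi_i(x_i)|\le2\,\mathbb E\sup_T|\langle\sigma,x\rangle|$.

Put $\kappa:=\Lambda/L$. Taking $u=1$, $v=-1$ in (1) gives $\kappa\le1/4$. The functions $\xi_f:=\Lambda L^{-2}(\ell\bullet f-\ell\bullet f_0)$ satisfy $|\xi_f|\le1/2$ and, pointwise,
$$|\xi_f-\xi_g|\le\kappa|f-g|,\qquad \xi_f+\xi_g-2\xi_{(f+g)/2}\ge2\kappa^2(f-g)^2\ge2(\xi_f-\xi_g)^2.\tag{8}$$
Define
$$\Phi(f):=\sum_{i=1}^n\xi_f(Z_i),\qquad \Gamma(f):=nP\xi_f-\Phi(f),\qquad \Theta(f):=\Phi(f)-\min_{\mathcal F}\Phi .$$
Theorem 1 will follow by peeling from the next statement.

**Proposition 1** *There are absolute constants $K_0\ge20$ and $K_1\ge40$ such that each of the following events has probability at most $Ce^{-ck}$.*

*(a) For $k\ge K_0(N\wedge\sqrt{n\log N})$: some $f\in\mathcal F$ satisfies $k\le\Gamma(f)\le2k$ and $\Theta(f)\le k/2$.*

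*(b) For $1\le d\le N$ and $k\ge K_1n\psi_n(d)$: some $f\in\mathcal F$ satisfies $k\le\Gamma(f)\le2k$ and*
$$\Theta(f)\vee\Delta(f;d)\sqrt{n\log N}\le\frac k{K_1d^{1/4}}.$$

These events are measurable, since they are defined by continuous conditions on a compact set of coefficients.

### 3.1 Reduction to the discrete cube

Fix $2n$ points $z_i^\pm=(x_i^\pm,y_i^\pm)$. Define
$$a_f(i):=\frac{\xi_f(z_i^-)-\xi_f(z_i^+)}2,\qquad \Psi(f):=\sum_i\frac{\xi_f(z_i^+)+\xi_f(z_i^-)}2,$$
$$\|f\|_*^2:=\kappa^2\sum_i\big(f(x_i^+)^2+f(x_i^-)^2\big),\qquad \Phi_\sigma(f):=\sum_i\xi_f(z_i^{\sigma_i})=\Psi(f)-\langle\sigma,a_f\rangle,$$
and $\Theta_\sigma(f):=\Phi_\sigma(f)-\min_{\mathcal F}\Phi_\sigma$. Note that $|a_f(i)|\le1/2$ and $|a_f-a_g|^2\le\frac12\|f-g\|_*^2$. For $\mathcal T\subset\mathcal F$ let
$$\mathcal T_*:=\{f\in\mathcal T:\ \|f-f_0\|_*^2\le8k,\ |\Psi(f)|\le2k\}.$$
On $\mathcal T_*$ we have $|a_f|^2\le4k$.

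**Lemma 1** *Let $k\ge20$ and $0\le s\le k/2$, and let $\mathcal T\subset\mathcal F$ be given by a closed nonrandom set of coefficients. Then*
$$\mathbb P\{\exists f\in\mathcal T:\ k\le\Gamma(f)\le2k,\ \Theta(f)\le s\}\le2\sup_{(z_i^\pm)}\mathbb P_\sigma\{\exists f\in\mathcal T_*:\ \Theta_\sigma(f)\le s,\ \langle\sigma,a_f\rangle\ge k/4\}.$$

**Proof.** Fix a sample in the event on the left, and a corresponding $f$. Since $\min\Phi\le\Phi(f_0)=0$ and $P\xi_f\ge0$, we have $-2k\le\Phi(f)\le k/2$ and $nP\xi_f\le5k/2$. By (8) with $g=f_0$,
$$\kappa^2\sum_i(f-f_0)^2(X_i)\le\Theta(f)-\frac{\Phi(f)}2\le\frac{3k}2,\qquad nP\xi_f^2\le n\kappa^2P(f-f_0)^2\le\frac{nP\xi_f}2\le\frac{5k}4.$$
Let $(Z_i')$ be an independent copy of the sample, with corresponding sum $\Phi'$. By the inequalities of Markov and Chebyshev, with conditional probability at least $1/2$,
$$\kappa^2\sum_i(f-f_0)^2(X_i')\le5k\quad\text{and}\quad|\Phi'(f)-nP\xi_f|\le k/2.$$
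In that case $\Phi'(f)-\Phi(f)\ge k/2$ and $|\Phi(f)+\Phi'(f)|\le4k$. Now represent $(Z_i,Z_i')$ as $(z_i^{\sigma_i},z_i^{-\sigma_i})$, where the $z_i^\pm$ are independent with law $P$ and independent of $\sigma$. Then $f\in\mathcal T_*$ and $\Phi'(f)-\Phi(f)=2\langle\sigma,a_f\rangle$. Conditioning on $(z_i^\pm)$ finishes the proof. ∎

From now on the points $z_i^\pm$ are fixed. Let $g\in\mathcal F$, $\mathcal C\subset\mathcal F$ and $\mathrm{card}(J)=d$. Suppose that every $f\in\mathcal C$ satisfies $f-g=p+q$, with $p\in\mathrm{span}\{h_j:j\in J\}$, $\|p\|_*\le r$ and $q\in\Delta\mathcal F$. Then
$$\mathbb E\sup_{f\in\mathcal C}|\langle\sigma,a_f-a_g\rangle|\le C\big(r\sqrt d+\Delta\sqrt{n\log N}\big).\tag{9}$$
To see this, apply contraction separately on the points $z_i^+$ and $z_i^-$, replacing $\xi_f-\xi_g$ by $\kappa(p+q)$. The part $p$ contributes at most $r$ times the expected length of a $d$-dimensional projection of $\sigma$, hence at most $r\sqrt d$. The part $q$ contributes at most $\Delta\sqrt{2n\log(2N)}$.

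**Proof of Proposition 1(a).** Apply (9) with $g=f_0$ and $\mathcal C=\mathcal F_*$, once with $q=0$ and once with $p=0$. For large $K_0$ this gives
$$\mathbb E\sup_{\mathcal F_*}|\langle\sigma,a_f\rangle|\le C\big(\sqrt{kN}\wedge\sqrt{n\log N}\big)\le k/8.$$
By concentration, the supremum reaches $k/4$ with probability at most $e^{-ck}$. Apply Lemma 1. ∎

### 3.2 Beyond the union bound

A union bound shows that no member of a set of $e^{ck}$ functions overfits by an amount of order $k$. The next lemma shows that, for near-minimizers, a set of $e^{ck\log(1/\delta)}$ functions can be allowed.

The idea is as follows. The event that a given function overfits becomes exponentially more likely when the signs are tilted towards it. We couple the tilted signs with uniform ones, and strong convexity shows that the events belonging to well separated functions are carried to disjoint sets. Their tilted probabilities therefore have a bounded sum.

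**Lemma 2** *Let $c_1:=1/32000$. There is an absolute $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and $k\ge1/\delta$. Let $G\subset\mathcal F$ be a finite set such that*

*(i) $|a_g|^2\le4k$ for all $g\in G$;*

*(ii) $\log\mathrm{card}(G)\le H:=c_1k\log(1/\delta)$;*

*(iii) there is $G_0\subset G$ with $\log\mathrm{card}(G_0)\le\delta k$ such that each $g\in G$ has some $\tilde g\in G_0$ with $\|a_g-a_{\tilde g}\|_\infty\le\delta^{13}$.*

*Then*
$$\mathbb P\{\exists g\in G:\ \Theta_\sigma(g)\le\delta k,\ \langle\sigma,a_g\rangle\ge k/5\}\le Ce^{-ck}.$$

**Proof.** Numerical inequalities involving $\delta$ are ensured by taking $\delta_0$ small. In particular, $k\le H\le k/\delta$. Let $b_g$ and $u_g$ be the coordinatewise truncations of $a_g$ to $[-\delta^2,\delta^2]$ and $[-\delta^6,\delta^6]$, respectively. Put $\rho(g,g'):=|b_g-b_{g'}|$, and note that $|u_g-u_{g'}|\le\rho(g,g')$.

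*Step 1: typical signs.* We claim that, outside an event of probability $Ce^{-ck}$, for all $g,g'\in G$,
$$\langle\sigma,a_g-u_g\rangle\le k/20,\tag{10}$$
$$\langle\sigma,u_g-u_{g'}\rangle\le\sqrt{6H}\,\rho(g,g'),\tag{11}$$
$$\sum_i(\xi_g-\xi_{g'})^2(z_i^{\sigma_i})\ge\tfrac12\rho(g,g')^2-\delta k.\tag{12}$$

The vector $w_g:=a_g-u_g$ has at most $4k\delta^{-12}$ nonzero entries, and each entry is a 1-Lipschitz function of the corresponding entry of $a_g$. Hence $\|w_g-w_{\tilde g}\|_1\le8\delta k\le k/40$. By Hoeffding's inequality, $\langle\sigma,w_{\tilde g}\rangle\le k/40$ for all $\tilde g\in G_0$, except with probability $e^{\delta k-k/12800}$. This proves (10). Hoeffding's inequality and a union bound over pairs give (11), except with probability $e^{-H}$.

For (12), put
$$e_i^\pm:=|\xi_g-\xi_{g'}|(z_i^\pm)\wedge4\delta^2,\qquad W:=\tfrac12\sum_i\big((e_i^+)^2+(e_i^-)^2\big).$$
Since $|b_g(i)-b_{g'}(i)|\le(e_i^++e_i^-)/2$, we have $W\ge\rho(g,g')^2$. Moreover, $\sum_i(e_i^{\sigma_i})^2=W+\langle\sigma,x\rangle$, where $x_i=((e_i^+)^2-(e_i^-)^2)/2$ and $|x|^2\le8\delta^4W$. Except with probability $e^{-H}$, for all pairs,
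$$\langle\sigma,x\rangle\ge-\sqrt{48\delta^4HW}\ge-W/2-24\delta^4H\ge-W/2-\delta k.$$
This proves the claim.

Let $A$ be the set of sign vectors that satisfy (10)–(12) and belong to the event in the lemma. For $\sigma\in A$, choose a function $g(\sigma)$ as in that event. By (8) and (12), $\Theta_\sigma(g)+\Theta_\sigma(g')\ge\rho(g,g')^2-2\delta k$. Therefore, for $\sigma\in A$ and $g=g(\sigma)$,
$$\Phi_\sigma(g')-\Phi_\sigma(g)\ge\rho(g,g')^2-4\delta k\qquad\text{for all }g'\in G.\tag{13}$$
It remains to bound $\mathbb P(A)$, which we may assume to be positive.

*Step 2: choice of a scale.* Define a measure on $G$ by $\pi(\{g\}):=\mathbb P\{\sigma\in A,\ g(\sigma)=g\}$, and let $B(g,r)$ denote closed $\rho$-balls in $G$. Put
$$m:=\lfloor\tfrac19\log(1/\delta)\rfloor,\qquad r_j:=4^j\delta^{1/3}\sqrt k\quad(0\le j\le m).$$
Then $\frac1{10}\log(1/\delta)\le m\le\log k$ and $r_m\le\delta^{1/6}\sqrt k$.

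The points with $\pi(\{g\})\ge\mathbb P(A)/(2e^H)$ carry at least half of the mass. For each of them, a telescoping product yields some $j<m$ with
$$\pi(B(g,r_{j+1}))\le(2e^H)^{1/m}\pi(B(g,r_j))\le2e^{k/3200}\pi(B(g,r_j)).$$
Hence a single $j$ works for a set $G'$ of mass at least $\mathbb P(A)/(2m)$. Write $r:=r_j$, and let $V$ be a maximal subset of $G'$ with pairwise distances greater than $4r$. The balls $B(v,4r)$, $v\in V$, cover $G'$. Consequently,
$$\mathbb P(A)\le4m\,e^{k/3200}\sum_{v\in V}\mathbb P(A_v),\qquad A_v:=\{\sigma\in A:\ \rho(g(\sigma),v)\le r\}.\tag{14}$$

*Step 3: tilting.* Let $\alpha:=1/80$, and let $\mu_v$ be the law of independent signs with means $\alpha u_v(i)$. For $\sigma\in A_v$, (10) and (11) give
$$\langle\sigma,u_v\rangle\ge k/5-k/20-\sqrt{6H}\,r\ge k/10.$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the density of $\mu_v$ with respect to the uniform law satisfies, on $A_v$,
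$$\prod_i(1+\alpha\sigma_iu_v(i))\ge\exp(\alpha k/10-4\alpha^2k)=e^{k/1600}.$$
Thus $\mathbb P(A_v)\le e^{-k/1600}\mu_v(A_v)$. By (14) and $m\le\log k$, the lemma will follow from
$$\sum_{v\in V}\mu_v(A_v)\le4.\tag{15}$$

*Step 4: coupling.* Fix $v\in V$ and write $\alpha u_v(i)=s_ip_i$, with $s_i\in\{-1,1\}$ and $0\le p_i\le\alpha\delta^6$. Independently over $i$, let $(\sigma_i,\tau_i)$ take the values
$$(s_i,s_i),\quad(s_i,-s_i),\quad(-s_i,-s_i)\qquad\text{with probabilities}\qquad\tfrac12,\quad\tfrac{p_i}2,\quad\tfrac{1-p_i}2.$$
Then $\sigma$ has law $\mu_v$ and $\tau$ is uniform. Also $\sigma_i-\tau_i=2s_i\chi_i$, where $\chi_i:=\mathbf 1\{\sigma_i\ne\tau_i\}$.

The summands of $\langle\sigma-\tau-\alpha u_v,b_g\rangle$ are independent, centered and bounded by $2\delta^2$, with total variance at most $\delta^6k$. By Bernstein's inequality with $s=3H$, except with probability $e^{-H}$,
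$$\max_{g\in G}|\langle\sigma-\tau-\alpha u_v,b_g\rangle|\le\sqrt{6\delta^6kH}+4\delta^2H\le5\delta k.$$

For the remaining part of $a_g$, let $I(\tilde g):=\{i:|a_{\tilde g}(i)|>\delta^2/2\}$. This set has at most $16k\delta^{-4}$ elements and contains the support of $a_g-b_g$. Hence
$$|\langle\sigma-\tau,a_g-b_g\rangle|\le\sum_{i\in I(\tilde g)}\chi_i.$$
Given *any* value of $\sigma$, the $\chi_i$ are independent, with means at most $\delta^6$. The conditional expectation of the exponential of the last sum is therefore at most $\exp(16(e-1)\delta^2k)\le e^{\delta k}$. By Markov's inequality and a union bound over $G_0$, all these sums are at most $3\delta k$ with conditional probability at least $1-e^{-\delta k}\ge1/2$.

Let $B_v$ be the set of $\tau$ for which there exists $\sigma\in A_v$ with
$$|\langle\sigma-\tau,a_g\rangle-\alpha\langle u_v,b_g\rangle|\le8\delta k\qquad\text{for all }g\in G.\tag{16}$$
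The two estimates above show that the uniform probability of $B_v$ satisfies
$$\mathbb P(B_v)\ge\tfrac12\mu_v(A_v)-e^{-H}.$$

*Step 5: the sets $B_v$ are disjoint.* Suppose that $\tau\in B_v\cap B_{v'}$ for distinct $v,v'\in V$. Let $\sigma\in A_v$ and $\sigma'\in A_{v'}$ be as in (16). Put $g:=g(\sigma)$, $g':=g(\sigma')$ and $R:=\rho(g,g')$. Since $\rho(v,v')>4r$, we have $R>2r$ and $\rho(v,v')\le R+2r\le2R$. Using (13) twice and (16) four times,
$$\begin{aligned}2R^2-8\delta k&\le\Phi_\sigma(g')-\Phi_\sigma(g)+\Phi_{\sigma'}(g)-\Phi_{\sigma'}(g')=\langle\sigma-\sigma',a_g-a_{g'}\rangle\\&\le\alpha\langle u_v-u_{v'},b_g-b_{g'}\rangle+32\delta k\le2\alpha R^2+32\delta k.\end{aligned}$$
So $R^2\le40\delta k$, which contradicts $R^2>4r^2\ge4\delta^{2/3}k$.

It follows that $\sum_v\mu_v(A_v)\le2(1+\mathrm{card}(V)e^{-H})\le4$. This is (15). ∎

### 3.3 Discretization of sparse aggregates

**Lemma 3** *Let $0<\varepsilon\le1$ and $1\le k\le K_0N$, and let $\mathcal T:=\{f\in\mathcal F:\Delta(f;d)\sqrt{n\log N}\le\varepsilon^2k\}$. There are a set $G\subset\mathcal T_*$ and a map $f\mapsto\bar f$ from $\mathcal T_*$ to $G$ such that*
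$$\log\mathrm{card}(G)\le H_0:=C\big(d\log(N/\varepsilon)+\varepsilon^2k\big),\qquad|\Psi(f)-\Psi(\bar f)|\le\varepsilon k,$$
*and, with probability at least $1-e^{-k}$,*
$$\sup_{f\in\mathcal T_*}|\langle\sigma,a_f-a_{\bar f}\rangle|\le C\varepsilon\sqrt{k(H_0+k)}.$$

**Proof.** Put $\Delta_0:=\varepsilon^2k/\sqrt{n\log N}$. Write each $f\in\mathcal T_*$ as $p+q$, with $p\in\mathrm{span}\{h_j:j\in J\}$, $\mathrm{card}(J)=d$ and $q\in\Delta_0\mathcal F$.

The function $q$ is the mean of a random element of $\{0,\pm\Delta_0h_1,\dots,\pm\Delta_0h_N\}$, and $\|h_j\|_*^2\le n$. Averaging $s:=\lceil\varepsilon^2k/\log N\rceil$ independent copies, we find an average $\tilde q$ of $s$ such elements with
$$\|q-\tilde q\|_*^2\le\Delta_0^2n/s\le\varepsilon^2k.$$
There are at most $(2N+1)^s$ possible averages.

Next, $\|p-f_0\|_*\le\sqrt{8k}+\Delta_0\sqrt n\le4k$. For each of the at most $N^d$ sets $J$, the possible $p$ thus lie in a ball of radius $8k$ in a space of dimension at most $d$. They can be covered by $(17\sqrt k/\varepsilon)^d$ balls of radius $\varepsilon\sqrt k$. Finally, the range $[-2k,2k]$ of $\Psi$ is covered by at most $5/\varepsilon$ intervals of length $\varepsilon k$.

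Partition $\mathcal T_*$ according to the set $J$, the ball, the average $\tilde q$ and the interval. Since $k\le K_0N$, there are at most $e^{H_0}$ cells. Choose one representative $\bar f$ in each cell. Within a cell, the parts $p$ differ by at most $2\varepsilon\sqrt k$ in $\|\cdot\|_*$, and so do the parts $q$. Hence $|a_f-a_{\bar f}|\le4\varepsilon\sqrt k$. By (9), the expected supremum of $|\langle\sigma,a_f-a_{\bar f}\rangle|$ over a cell is at most $C(\varepsilon\sqrt{kd}+\varepsilon^2k)$. Concentration and a union bound over the cells complete the proof. ∎

**Lemma 4** *Let $k\ge1$, $0<\eta\le1$ and $G\subset\mathcal F_*$. There is $G_0\subset G$ such that each $g\in G$ has some $\tilde g\in G_0$ with $\|a_g-a_{\tilde g}\|_\infty\le\eta$, and*
$$\log\mathrm{card}(G_0)\le C\eta^{-2}\log N\,\log\big(e(n\wedge Nk\eta^{-2})\big).$$

**Proof.** Regard functions as vectors in $\mathbb R^{2n}$, indexed by the points $x_i^\pm$ with multiplicity. Let $\theta(x)$ be the diagonal entries of the orthogonal projection onto the span of the $h_j$, so that $\sum_x\theta(x)\le N$. For $g,g'\in G$,
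$$\kappa|g-g'|(x)\le\sqrt{\theta(x)}\,\|g-g'\|_*\le\sqrt{32k\theta(x)}.$$
This is at most $\eta$ outside a set $U$ with $\mathrm{card}(U)\le2n\wedge32Nk\eta^{-2}$.

Let $s:=\lceil2\eta^{-2}\log(2\,\mathrm{card}(U)+2)\rceil$. By random sampling and Hoeffding's inequality for bounded variables, each $g$ is within $\eta$, uniformly on $U$, of an average of $s$ elements of $\{0,\pm h_1,\dots,\pm h_N\}$. Two functions with the same average satisfy $\kappa|g-g'|\le\eta$ at all $2n$ points, so $\|a_g-a_{g'}\|_\infty\le\eta$. Choose one element of $G$ for each of the at most $(2N+1)^s$ averages that occur. ∎

### 3.4 Completion of the proofs

**Proof of Proposition 1(b).** By part (a), we may assume that $k\le K_0N$. We choose first a small absolute constant $\delta_1\le\delta_0$, and then a large $K_1$. Set
$$\delta:=\delta_1\wedge(\omega/d)^{1/30},\qquad\varepsilon:=\delta^2.$$
Then $\varphi(d)\le31\log(1/\delta)$, and the assumption on $k$ gives
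$$d\log N\le31K_1^{-1}k\log(1/\delta).\tag{17}$$
Either $\delta=\delta_1$ or $d=\omega\delta^{-30}$. In both cases, for large $K_1$, we have $k\ge1/\delta$ and $K_1d^{1/4}\ge\delta^{-4}$. So Lemma 1 applies with $s=\delta^4k$ and with the set $\mathcal T$ of Lemma 3.

Let $G$ be given by Lemma 3. We verify the hypotheses of Lemma 2. Condition (i) holds on $\mathcal T_*$. Since $\delta\ge\delta_1\wedge N^{-1/30}$, we have
$$H_0\le C(\delta_1)\,d\log N+C\delta^4k.$$
By (17), $H_0\le c_1k\log(1/\delta)$ for large $K_1$, which is (ii). If $\delta=\delta_1$, the same estimate gives $H_0\le\delta k$ for large $K_1$, and (iii) holds with $G_0=G$. Otherwise $\delta^{-26}\le d\le N$. Lemma 4 with $\eta=\delta^{13}$, together with $k\le K_0N$ and (17), then gives
$$\log\mathrm{card}(G_0)\le C\delta^{-26}\omega\log N=C\delta^4d\log N\le C\delta^4\log(1/\delta)\,k\le\delta k.$$

On the event of Lemma 3, $|\langle\sigma,a_f-a_{\bar f}\rangle|\le C\delta^{3/2}k\le\delta k/4$ for all $f\in\mathcal T_*$. On this event, $\Theta_\sigma(f)\le\delta^4k$ and $\langle\sigma,a_f\rangle\ge k/4$ imply
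$$\Theta_\sigma(\bar f)\le\delta^4k+\delta^2k+\delta k/4\le\delta k,\qquad\langle\sigma,a_{\bar f}\rangle\ge k/5.$$
By Lemma 2, this has probability at most $Ce^{-ck}$. ∎

**Proof of Theorem 1.** Let $k_l:=2^lK_2(1+t)$ for $l\ge0$. Apply Proposition 1 to every $k_l$ and every $d$ for which its hypotheses hold. Since $\varphi(d)\le2\log N$, we have $n\psi_n(d)\ge d/2$, so at most $k_l$ values of $d$ occur at level $l$. For a large absolute $K_2$, the total probability of the exceptional events is at most $\sum_lC(k_l+1)e^{-ck_l}\le e^{-t}$.

Outside these events, take any $f$ and $d$. Either $\Gamma(f)<k_0$, or $k_l\le\Gamma(f)\le2k_l$ for some $l$, and then one of the remaining conditions in (b) must fail. Therefore
$$\Gamma(f)\le K_2(1+t)+2K_1\Big(n\psi_n(d)+d^{1/4}\Delta(f;d)\sqrt{n\log N}+d^{1/4}\Theta(f)\Big).$$
Similarly, (a) gives $\Gamma(f)\le K_2(1+t)+2K_0\sqrt{n\log N}+4\Theta(f)$. Finally,
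$$n\Lambda L^{-2}\mathcal E_\ell(f)=\Gamma(f)+\Phi(f)\le\Gamma(f)+\Theta(f),\qquad\Theta(f)=n\Lambda L^{-2}\hat{\mathcal E}_\ell(f).$$
Since $n\psi_n(d)\ge1/2$ and $n\log N\ge1$, we obtain (3) and (4). ∎

**Proof of Corollary 1.** We have $\hat d\le n\wedge N$, because $\Delta(\hat f;N)=0$ and $\beta_n(n)\ge1$. Thus $\log(Nn/\hat d)\ge\log N\vee\log n$, and so
$$\psi_n(\hat d)\le\frac{\beta_n(\hat d)}{\varphi(\hat d)},\qquad \hat d^{1/4}\Delta(\hat f;\hat d)\sqrt{\frac{\log N}n}\le\frac{\beta_n(\hat d)}{\hat d^{1/4}}\le C\frac{\beta_n(\hat d)}{\varphi(\hat d)}.$$
Together with (3) and (4), this proves (5). By (8),
$$\|\hat f-f_0\|_{L_2(P)}^2\le\mathcal E_\ell(\hat f)/(2\Lambda).$$
Now (7) follows from (3) and the definition of $\gamma$.

For (6), put $D:=\hat d+d_0$ and $u:=\hat\lambda-\lambda^0$. If $2D>N$, use $\|u\|_1\le\gamma(N)\|\hat f-f_0\|_{L_2(P)}$. Otherwise, choose $J$ with $\mathrm{card}(J)\le D$ and
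$$\Delta:=\sum_{j\notin J}|u_j|\le2\sqrt{D\log(Nn)/n}.$$
By the sampling argument of Lemma 3, the function $\sum_{j\notin J}u_jh_j$ is within $\Delta/\sqrt D$ in $L_2(P)$ of a linear combination of at most $D$ functions $h_j$, $j\notin J$. Hence
$$\sum_{j\in J}|u_j|\le\gamma(2D)\big(\|\hat f-f_0\|_{L_2(P)}+\Delta/\sqrt D\big).$$
Averaging over coefficients $\pm1/(2D)$ with random signs shows that $\gamma(2D)\ge\sqrt{2D}$. Therefore
$$\|u\|_1\le\gamma(2D)\big(\|\hat f-f_0\|_{L_2(P)}+2\Delta/\sqrt D\big).$$
Since $\Delta^2/D\le4\log(Nn)/n\le C\beta_n(\hat d)/\varphi(\hat d)$ and $L/\Lambda\ge4$, (6) follows from (5). ∎

## 4 Proof of the lower bound

We split the instance space into about $d$ blocks, each with about $\log N/\log d$ points carrying pure noise. Because the labels are discrete, the solution on a block has so few possible directions that all of them can be included among the base classifiers.

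**The distribution.** Let $D:=\lfloor(d-1)/2\rfloor\ge d/4$, $\nu:=1/3200$ and $M:=(C_1D)^2$, where $C_1$ is a large absolute integer. Choose an absolute $C_2\ge1$ such that $1+D(9M)^{3m}\le d^{C_2m}$ for all $m\ge1$, and put
$$m:=1\vee\Big\lfloor\frac{\log N}{C_2\log d}\Big\rfloor .$$
Then $\log N/(2C_2\log d)\le m\le\log N$. If the constant in Theorem 2 is large enough, $n\ge200DmM$.

For each block $b\le D$, take points $x_{b,0},\dots,x_{b,m}$. For $i\ge1$, the point $x_{b,i}$ has mass $M/n$ and a symmetric random label. The point $x_{b,0}$ has mass $\nu m\sqrt M/n$ and label $-1$. The remaining mass is placed on a point $x_*$ with label $+1$.

Let $T_{b,i}$ be the number of observations at $x_{b,i}$, and let $U_{b,i}$ be the sum of their labels. Below, sums over $i$ run over $1\le i\le m$, and $0/0:=0$. Consider the event that
$$\begin{gathered}\sum_iT_{b,i}\le2mM\quad\text{and}\quad\tfrac12\nu m\sqrt M\le T_{b,0}\le2\nu m\sqrt M\quad\text{for all }b,\\ \sum_{b,i}U_{b,i}^2\le10DmM,\qquad\sum_{b,i}\frac{U_{b,i}^2}{T_{b,i}}\le10Dm,\qquad\sum_{b,i}|U_{b,i}|\ge\frac{Dm\sqrt M}{200}.\end{gathered}\tag{18}$$
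By Chernoff's bounds, the first line fails with probability at most $3De^{-\nu C_1D/8}\le1/10$. By Markov's inequality, each of the next two conditions fails with probability at most $1/10$. The atoms of a sum of $T$ random signs are at most $T^{-1/2}$, so for large $C_1$,
$$\mathbb P\{|U_{b,i}|\le\sqrt M/100\}\le\mathbb P\{T_{b,i}<M/2\}+\frac{\sqrt M/100+1}{\sqrt{M/2}}\le\frac1{20}.$$
Markov's inequality, applied to the number of such pairs $(b,i)$, shows that the last condition fails with probability at most $1/10$. Thus (18) has probability greater than $1/2$.

**The base classifiers.** On $\mathbb R^m$, use the strictly convex norm $\|s\|:=\|s\|_\infty+|s|/\sqrt m$. Given the counts in block $b$, define
$$Q_b(s):=\sum_i\big(T_{b,i}(\cosh s_i-1)-U_{b,i}\sinh s_i\big)+T_{b,0}(e^{\|s\|}-1).$$
If $T_{b,0}\ge1$, this function is strictly convex and coercive. It then has a unique minimizer $\hat s_b$, determined by the $2m+1$ counts of labeled points in the block.

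Let $\mathcal D$ be the set of unit vectors $\hat s_b/\|\hat s_b\|$ arising from all possible counts with $T_{b,0}\ge1$, total at most $4mM$, and $\hat s_b\ne0$. This set is nonrandom, and
$$\mathrm{card}(\mathcal D)\le\binom{4mM+2m+1}{2m+1}\le(9M)^{3m}.$$
If $m=1$, then also $\mathrm{card}(\mathcal D)\le2$.

Let $h_*:=\frac12\mathbf 1_{\{x_*\}}$. For $b\le D$ and $v\in\mathcal D$, let $h_{b,v}$ equal $1/2$ at $x_*$, $1$ at $x_{b,0}$, $v_i$ at $x_{b,i}$, and $0$ elsewhere. These functions take values in $[-1,1]$. Their number is at most $d^{C_2m}\le N$ if $m\ge2$, and at most $1+2D\le N$ if $m=1$. Complete the list to $N$ functions with zeros.

**The minimizer.** We work on the event (18). Each block contains at most $4mM$ observations, and $x_*$ has at least $n/2$. Everywhere on the $\ell_1$-ball, the derivative of $nP_n(\ell\bullet f)$ in the coefficient of any nonzero base classifier is therefore at most
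$$-\frac n{4e}+4emM<0.$$
By the first order optimality condition, every minimizer has nonnegative coefficients that sum to one and vanish on the zero functions.

For such coefficients, put $s_b:=\sum_v\lambda_{b,v}v$ and $w_b:=\sum_v\lambda_{b,v}\ge\|s_b\|$. Up to an additive term that does not depend on $\lambda$, the quantity $nP_n(\ell\bullet f)$ equals
$$\sum_b\Big(Q_b(s_b)+T_{b,0}\big(e^{w_b}-e^{\|s_b\|}\big)\Big).\tag{19}$$
For $|U|\le T$, we have
$$\inf_s\big(T(\cosh s-1)-U\sinh s\big)=\sqrt{T^2-U^2}-T\ge-U^2/T.$$
Since $Q_b(\hat s_b)\le Q_b(0)=0$, it follows that $T_{b,0}\|\hat s_b\|\le\sum_iU_{b,i}^2/T_{b,i}$. By (18),
$$\sum_b\|\hat s_b\|\le\frac{20D}{\nu\sqrt M}=\frac{20}{\nu C_1}\le1.$$

We may thus give weight $\|\hat s_b\|$ to $h_{b,\hat s_b/\|\hat s_b\|}$ whenever $\hat s_b\ne0$, and the remaining weight to $h_*$. This choice minimizes every term of (19). Consequently, every minimizer has $s_b=\hat s_b$ and $w_b=\|\hat s_b\|$. By strict convexity of the norm, the equality $w_b=\|s_b\|$ allows at most one nonzero coefficient in each block. So $\hat\lambda$ is unique and has at most $D+1\le d$ nonzero entries.

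**Its excess risk.** Let $\eta:=1/(1600\sqrt M)$, and evaluate $Q_b$ at the vector with entries $\eta\,\mathrm{sign}(U_{b,i})$, whose norm is at most $2\eta$. Using $\cosh\eta-1\le\eta^2$, $\sinh\eta\ge\eta$, $e^{2\eta}-1\le4\eta$ and (18), we get
$$\sum_bQ_b(\hat s_b)\le2DmM\eta^2-\frac{\eta Dm\sqrt M}{200}+8\nu\eta Dm\sqrt M=-\frac{2Dm}{1600^2}.$$
On the other hand, $|\hat s_{b,i}|\le1$, and $|\sinh s|\le2|s|$ for $|s|\le1$. The Cauchy–Schwarz inequality gives
$$\sum_bQ_b(\hat s_b)\ge-2\sqrt{10DmM}\,\Big(\sum_{b,i}\hat s_{b,i}^2\Big)^{1/2}.$$
Hence $\sum_{b,i}\hat s_{b,i}^2\ge cDm/M$. Since $\hat f(x_*)=h_*(x_*)$ and $\hat f(x_{b,0})\ge0$,
$$\mathcal E_\ell(\hat f)\ge P(\ell\bullet\hat f)-P(\ell\bullet h_*)\ge\frac Mn\sum_{b,i}(\cosh\hat s_{b,i}-1)\ge c\,\frac{Dm}n\ge c\,\frac{d\log N}{n\log d}.$$
This proves Theorem 2. ∎

## 5 Future goals

Two ranges remain unresolved. For $d<\log^2(n\wedge N)$, our upper and lower bounds can differ by a factor of order $\log\log(n\wedge N)$. The quantity $\omega$ enters only through Lemma 4, and we do not know whether it can be removed. Also, Theorem 2 requires $n\ge Cd^3\log N$, while the term $\psi_n(d)$ improves on (4) for somewhat smaller samples as well.

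Finally, as in [1], our bounds depend on the observed sparsity of $\hat f$ and do not guarantee that $\hat f$ is sparse. It would be useful to know how close to $\psi_n(d)$ the worst-case risk remains when $\gamma(d)$ is small, since this is the case in which the aggregation coefficients can be interpreted.
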